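# Why Dedicated Critics Last Longer: Time Reversal and Cumulative Drift in Constrained RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lagrangian actor–critic method can train one mixed critic or one dedicated critic per signal. Yang, Huang and Wang (2026) distinguish the two designs by a tracking error that disappears when the critic is fast. We ask whether any difference remains for a neural critic that is infinitely fast and very wide. For two-layer tanh critics of width $k$, we prove that ordinary primal–dual oscillation makes the mixed critic drift at unvisited inputs, although it is exact at every training state. With one constraint, every non-convergent trajectory produces an error of order one in time $\Theta(k)$, while dedicated critics stay within $O(k^{-1/2})$ of the kernel predictor forever. With any number of constraints and a small oscillation amplitude $\varepsilon$, the mixed critic lasts for time $\Theta(k\varepsilon^{-4})$. Dedicated critics last for at least $k\varepsilon^{-N}$, for every $N$. The cause is a time-reversal symmetry under which the policy is even and the multiplier error is odd.

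## 1. Introduction

Lagrangian methods for constrained Markov decision processes (CMDPs) update a policy, a vector of multipliers and one or more critics. A mixed critic learns the value of the penalized reward. Dedicated critics learn the reward and each cost separately, and the multipliers enter only when their outputs are combined.

Yang, Huang and Wang (2026) bound the bias of both designs for linear critics. Their bound for the mixed critic has an extra term, proportional to the ratio of the dual stepsize to the critic stepsize. Under timescale separation both bounds vanish (their Remark O.1). Their treatment of nonlinear critics (Appendix G) assumes a nonsingular Hessian, so that the current policy and multipliers locally determine the fitted weights.

That assumption fails when a network has more weights than training states. Many weight vectors then fit the targets, and the one selected can depend on the history of the targets. This leads to our question. *Does target drift leave a trace in a critic that tracks its target perfectly, and does it matter whether the drift comes from the policy or from the multipliers?*

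Our contributions are as follows.

1. We derive a law for what a wide critic retains from a moving target over times proportional to its width.
2. We prove that the plain primal–dual dynamics makes the mixed critic accumulate error, and we determine the rate (Theorem 4.8). No adversary or designed schedule is involved.
3. We prove that the corresponding terms cancel for dedicated critics, although their targets also oscillate (Theorem 4.9).

Both conclusions pass to the stochastic algorithm on finite horizons, with stepsizes for which the earlier bounds vanish (Proposition 4.10).

## 2. Related Work

Oscillation of Lagrangian methods is well documented (Stooke et al., 2020; Moskovitz et al., 2023). Our energy function is the standard one for zero-sum learning (Mertikopoulos et al., 2018) and for primal–dual policy gradients (Ding et al., 2023). Baelde (2026) studies primal–dual learning with a critic that lags a changing environment. The effect studied here occurs with no lag and in a fixed environment.

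With fixed targets, a wide network stays close to its linearization throughout training (Lee et al., 2019; Chizat et al., 2019). Dependence on the training algorithm enters at order $1/k$ (Roberts et al., 2022). Li, Wang, Lee and Arora (2022) and Marcotte et al. (2023) use Lie brackets to study path dependence and conservation laws of gradient flows. Rukhovich et al. (2025) compute the local effect of reordering training domains. Kerr Winter and Janssen (2026) and Ratier-Werbin et al. (2026) report experiments with externally imposed training cycles. We know of no earlier proof that the feedback loop of a learning algorithm accumulates these finite-width corrections, or that the choice of critic architecture decides whether it does.

Several ingredients are classical. Pseudoinverse tracking of a closed path causes drift in redundant robot arms (Klein and Huang, 1983). Motion that retraces itself has no net effect (Purcell, 1977), while figure-eight inputs excite third-order brackets (Murray and Sastry, 1993). Appendix C uses Birkhoff normalization for reversible systems (see Moser, 1973). Appendix F is a reduction to a manifold of equilibria in the manner of Katzenberger (1991).

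## 3. Problem Formulation

Consider a CMDP with states $1,\dots,n$, finite action sets, transitions $P$, discount $\gamma\in[0,1)$ and initial distribution $\rho>0$. It has reward $r$, costs $c=(c_1,\dots,c_m)$ and thresholds $d\in\mathbb R^m$. For a signal $g$, write $V^g_\pi\in\mathbb R^n$ for its value, $\mathrm{Adv}^g_\pi$ for its advantage, and $J_g(\pi)=\rho\cdot V^g_\pi$. Put $r_\lambda=r-\lambda\cdot c$.

**Actor and dual.** Softmax natural policy gradient and projected dual ascent give

$$\dot\pi(a|s)=\pi(a|s)\,\mathrm{Adv}^{r_\lambda}_\pi(s,a),\qquad \dot\lambda=\beta\,(J_c(\pi)-d)+\kappa. \tag{1}$$

Here $\beta>0$, and the projection term $\kappa_i\ge0$ is nonzero only when $\lambda_i=0$. The initial policy has full support.

**Critic.** State $s$ is encoded by $x_s\in\mathbb R^D$. For even $k$, the critic is

$$f(x;\omega)=k^{-1/2}\sum_{i=1}^k b_i\tanh(w_i\cdot x),\qquad \omega_i=(b_i,w_i).$$

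Both layers are trained. The initialization $\omega^0$ is the usual symmetric one. It consists of pairs $(1,w_i),(-1,w_i)$, where $w_1,w_2,\dots$ are independent and uniform on $[-1,1]^D$. "Almost surely" refers to this sequence.

Let $F(\omega)=(f(x_s;\omega))_{s\le n}$ and $K=DF\,DF^\top$. An infinitely fast critic with target $y(t)\in\mathbb R^n$ evolves by

$$\dot\omega=DF(\omega)^\top K(\omega)^{-1}\dot y. \tag{2}$$

Proposition 4.10 derives (1)–(2) from temporal-difference learning. We start from $\omega(-1)=\omega^0$ and ramp the target linearly from $0$ to $y(0)$ during $[-1,0]$. Then $F(\omega(t))=y(t)$ at all times.

**Mixed and dedicated critics.** The mixed critic has target $V^{r_\lambda}_\pi$. The dedicated critics have targets $V^g_\pi$ for $g\in\{r,c_1,\dots,c_m\}$. If the network were linearized at $\omega^0$, both designs would output $\mathcal KV^{r_\lambda}_\pi$, where

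$$\mathcal Ky(x)=\nabla_\omega f(x;\omega^0)\cdot DF(\omega^0)^\top K(\omega^0)^{-1}y$$

is the kernel predictor. We study the deviations

$$E^{\rm mix}=f(\cdot;\omega^{\rm mix})-\mathcal KV^{r_\lambda}_\pi,\qquad E^{\rm ded}=f(\cdot;\omega^r)-\sum_i\lambda_if(\cdot;\omega^{c_i})-\mathcal KV^{r_\lambda}_\pi .$$

Throughout, $\|\cdot\|$ is the supremum norm on an arbitrary fixed closed ball $\mathcal B\subset\mathbb R^D$ of positive radius.

## 4. Theoretical Analysis: Which Target Drift Accumulates

**Assumption 4.1** (Regular saddle point). There are $\pi^*$ and $\lambda^*\in(0,\infty)^m$ with $J_c(\pi^*)=d$ such that:

(i) $\mathrm{Adv}^{r_{\lambda^*}}_{\pi^*}$ is zero on the support of $\pi^*$ and negative elsewhere. The set $\mathcal F$ of policies with the same support as $\pi^*$ has dimension $m$.

(ii) Let $q^*=\rho^\top(I-\gamma P_{\pi^*})^{-1}$. The matrix
$$\Gamma_{ij}=\sum_{s,a}q^*(s)\pi^*(a|s)\,\mathrm{Adv}^{c_i}_{\pi^*}(s,a)\,\mathrm{Adv}^{c_j}_{\pi^*}(s,a)$$
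is positive definite, and the square roots of its eigenvalues are linearly independent over $\mathbb Q$.

(iii) The vectors $c(s,\pi^*(s))$, over the states where $\pi^*$ is deterministic, span $\mathbb R^m$.

**Assumption 4.2** (Generic inputs). The vectors $x_1,\dots,x_n$ are linearly independent over $\mathbb Q$, and no two are orthogonal.

Condition (i) and $\Gamma\succ0$ express nondegeneracy of a linear program whose $m$ constraints all bind. The independence condition in (ii) is automatic for $m=1$. In that case (iii) asks only for one deterministic state with nonzero cost. Assumption 4.2 holds for almost every encoding, in every dimension $D\ge1$. Both assumptions are in force from now on.

Put $u=\lambda-\lambda^*$ and define the energy

$$H=\sum_s q^*(s)\,\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi(\cdot|s)\big)+\frac{|u|^2}{2\beta}.$$

All $p\in\mathcal F$ have the same value $V^*$ for the signal $r_{\lambda^*}$. On $\mathcal F\times\mathbb R^m$, the unprojected dynamics is therefore

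$$\dot p(a|s)=-p(a|s)\,u\cdot\mathrm{Adv}^c_p(s,a),\qquad \dot u=v:=\beta(J_c(p)-d). \tag{3}$$

Let $L$ denote differentiation along (3). Call a function *even* or *odd* according to its behavior under $u\mapsto-u$. This substitution reverses time in (3), so **$L$ exchanges even and odd functions**.

For a critic target $y$, let $Y(p,u)$ be its restriction to $\mathcal F\times\mathbb R^m$. For $j=1,2,3$ and a measure $\mu$, define

$$S_j(t)=\int_{-1}^t y^{\otimes(j-1)}\otimes\dot y,\qquad \bar S_j(\mu)=\int Y^{\otimes(j-1)}\otimes LY\,d\mu .$$

**Lemma 4.3** (Residual oscillation). *Along (1), $H$ decreases to a limit $\varepsilon^2$, with $\varepsilon\ge0$. Call a probability measure $\mu$ on $\{H=\varepsilon^2\}\subset\mathcal F\times\mathbb R^m$ stationary if $\int LZ\,d\mu=0$ for all smooth $Z$.*

*(a) Every limit point of $S_j(t)/t$ as $t\to\infty$ equals $\bar S_j(\mu)$ for a stationary $\mu$.*

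*(b) If $H(0)<\min_i(\lambda_i^*)^2/(2\beta)$, the projection never acts. Almost every initial condition for which it never acts has $\varepsilon>0$.*

*Proof.* See Appendix B. □

**Lemma 4.4** (Stationary averages).

*(a) If $m=1$ and $\varepsilon>0$, there is exactly one stationary measure. Odd functions have mean zero under it, and $\int(uv)^2d\mu>0$.*

*(b) For any $m$, the following hold for small $\varepsilon$, uniformly over stationary $\mu$. A smooth odd function has mean $O(\varepsilon^M)$ for every $M$. A smooth function of size $O(|u|^3+|v|^3)$ has mean $O(\varepsilon^4)$. Also $\int(u\cdot v)^2d\mu\ge c_0\varepsilon^4$ for a constant $c_0>0$.*

*Proof.* See Appendix C. □

The next two lemmas describe the network.

**Lemma 4.5** (Accumulation law). *Almost surely, for all large $k$, there is a linear map $\mathcal T_k$ from 3-tensors to functions on $\mathcal B$ with the following property. For each $R$ there are $c_R,C_R>0$ independent of $k$. Suppose a path $y$ on $[-1,\tau k]$ satisfies $y(-1)=0$, $|y|,|\dot y|\le R$, $|S_3|\le Rk$ and*

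$$\vartheta:=(1+\tau)^2\,\frac{1+\sup|S_2|}{k}\le c_R .$$

*Then (2) has a solution on this interval, and*

$$\big\|f(\cdot;\omega(t))-\mathcal Ky(t)-k^{-1}\mathcal T_kS_3(t)\big\|\le C_R\vartheta. \tag{4}$$

*Every neuron stays within $C_R(\vartheta+k^{-1/2})$ of its initial value.*

*Proof.* See Appendix D. □

Let $\mathcal S$ be the space of tensors with $S_{ijl}=S_{jil}$ and $S_{ijl}+S_{jli}+S_{lij}=0$. For stationary $\mu$ it contains $\bar S_3(\mu)$, because $L(Y_iY_jY_l)$ has mean zero.

**Lemma 4.6** (No cancellation inside the network). *Almost surely, $\mathcal T_k$ converges to a deterministic map $\mathcal T$. Each $\mathcal TS$ is real-analytic on $\mathbb R^D$. There is $c_1>0$ with $\|\mathcal TS\|\ge c_1|S|$ for all $S\in\mathcal S$.*

*Proof.* See Appendix E. □

We check the hypotheses of Lemma 4.5 through the following consequence of Lemma 4.3(a):

$$\limsup_{k\to\infty}\ \sup_{t\le\tau k}\frac{|S_j(t)|}{k}\le\tau\sup_{\mu\text{ stationary}}|\bar S_j(\mu)|. \tag{5}$$

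The quantities $|y|$ and $|\dot y|$ are bounded in terms of $H(0)$.

### 4.1. The Mixed Critic Accumulates Drift

On $\mathcal F\times\mathbb R^m$, the mixed target is

$$Y=V^*+\widetilde Y,\qquad \widetilde Y=-\sum_iu_iV^{c_i}_p .$$

The function $\widetilde Y$ is odd. Hence $\widetilde Y\otimes L\widetilde Y$ is odd, whereas $\widetilde Y\otimes\widetilde Y\otimes L\widetilde Y$ is even. Symmetry does not force the mean of the latter to vanish, and one contraction of it has a definite sign.

**Lemma 4.7** (Third moment of the mixed target). *There is $c_2>0$ such that every stationary $\mu$ satisfies*

$$\Big|\int\widetilde Y\otimes\widetilde Y\otimes L\widetilde Y\,d\mu\Big|\ge c_2\int(u\cdot v)^2d\mu .$$

*Proof.* At a state where $\pi^*$ is deterministic, the Bellman equation gives

$$\big((I-\gamma P_{\pi^*})\widetilde Y\big)(s)=-u\cdot c(s,\pi^*(s)).$$

By Assumption 4.1(iii), there are fixed linear functionals $\ell_j$ with $\ell_j(\widetilde Y)=u_j$. Moreover, $\rho\cdot\widetilde Y=-u\cdot d-u\cdot v/\beta$. So there is also a fixed linear functional $\ell_0$ with $\ell_0(\widetilde Y)=u\cdot v$.

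Contract the tensor with $\sum_{j=1}^m\ell_j\otimes\ell_j\otimes\ell_0$. Stationarity, applied to $|u|^2(u\cdot v)$, shows that the result is

$$\int|u|^2L(u\cdot v)\,d\mu=-\int(u\cdot v)\,L|u|^2\,d\mu=-2\int(u\cdot v)^2d\mu.\qquad\square$$

**Theorem 4.8** (Drift of the mixed critic).

*(a) Let $m=1$, and take any trajectory of (1) with $\varepsilon>0$. There is a deterministic real-analytic function $\chi$, nonzero almost everywhere, such that almost surely, for every $\tau>0$,*

$$\lim_{k\to\infty}\ \sup_{0\le t\le\tau k}\Big\|E^{\rm mix}(t)-\frac tk\,\chi\Big\|=0 .$$

*(b) For any $m$, there are constants $C_-,C_+>0$ with the following property. Given $T,H_0>0$, there is $\varepsilon_0>0$ such that every trajectory with $H(0)\le H_0$ and $0<\varepsilon\le\varepsilon_0$ satisfies, almost surely,*

$$C_-T\le\liminf_{k\to\infty}\big\|E^{\rm mix}(Tk\varepsilon^{-4})\big\|\le\limsup_{k\to\infty}\ \sup_{0\le t\le Tk\varepsilon^{-4}}\big\|E^{\rm mix}(t)\big\|\le C_+T .$$

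*Proof.* The function $L\widetilde Y$ has mean zero. Thus $\bar S_2$ is the mean of an odd function. Likewise, $\bar S_3$ differs from the tensor in Lemma 4.7 by the mean of an odd function.

(a) Lemmas 4.3, 4.4(a) and 4.7 give $S_2(t)/t\to0$ and $S_3(t)/t\to\bar S_3\ne0$. Lemma 4.5 therefore applies for a suitable $R$, with $\vartheta\to0$. Take $\chi=\mathcal T\bar S_3$. By Lemma 4.6 it is analytic and not identically zero, so its zero set is null.

(b) Lemmas 4.4(b) and 4.7 give $|\bar S_2|=O(\varepsilon^{13})$ and $|\bar S_3|=\Theta(\varepsilon^4)$, uniformly over stationary measures. Put $\tau=T\varepsilon^{-4}$. By (5), we can choose $R$ in Lemma 4.5 independently of $\varepsilon$, and $\limsup_k\vartheta=O(\varepsilon)$.

At $t=\tau k$, every limit point of $k^{-1}\mathcal T_kS_3(t)$ has the form $\tau\mathcal T\bar S_3(\mu)$. By Lemma 4.6 its norm lies between two fixed positive multiples of $T$. By (5), the upper bound also holds at earlier times. Choose $\varepsilon_0$ so that the error in (4) is less than half the lower bound. □

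The kernel predictor stays bounded. The mixed critic therefore exceeds any prescribed error level on $\mathcal B$, whatever bounded values are correct there. In part (a), each neuron moves by $o(1)$, so the tangent kernel is asymptotically unchanged. Since $\chi$ is deterministic, averaging over initializations does not remove the error.

### 4.2. Dedicated Critics Cancel Drift

**Theorem 4.9** (Stability of dedicated critics).

*(a) If $m=1$, every trajectory of (1) satisfies, almost surely,*

$$\sup_{t\ge0}\|E^{\rm ded}(t)\|=O(k^{-1/2}).$$

*(b) For any $m$, $N\ge1$ and $H_0>0$, there is $\varepsilon_0>0$ such that every trajectory with $H(0)\le H_0$ and $0<\varepsilon\le\varepsilon_0$ satisfies, almost surely,*

$$\limsup_{k\to\infty}\ \sup_{0\le t\le k\varepsilon^{-N}}\|E^{\rm ded}(t)\|\le\varepsilon^N .$$

*Proof.* The multipliers are bounded and $\mathcal K$ is linear, so it suffices to treat each critic separately. Part (a) is proved at the end of Appendix D.

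For (b), the target $Y=V^g_p$ is even, so $LY$ is odd. Both $Y\otimes LY$ and $Y\otimes Y\otimes LY$ are then odd. Lemma 4.4(b) gives $|\bar S_2|+|\bar S_3|=O(\varepsilon^{4N+1})$. Apply (4) and (5) with $\tau=\varepsilon^{-N}$. The resulting bound is $O(\tau^3\varepsilon^{4N+1})=O(\varepsilon^{N+1})$. □

### 4.3. Finite Stepsizes

Consider the single-loop algorithm with policy logits $\theta$:

$$\begin{aligned}
\omega_{t+1}&=\omega_t+\eta_t\big[DF(\omega_t)^\top A(\pi_t)(y_t-F(\omega_t))+\text{noise}\big],\\
\theta_{t+1}&=\theta_t+\alpha_t\big[r_{\lambda_t}+\gamma P\widehat V_t+\text{noise}\big],\\
\lambda_{t+1}&=\big[\lambda_t+\beta\alpha_t(J_c(\pi_t)-d+\text{noise})\big]_+ .
\end{aligned}$$

The first line is TD(0), run once for each critic with its current target $y_t$. Here $A(\pi)=D_\pi(I-\gamma P_\pi)$, where $D_\pi$ is the diagonal matrix of sampling probabilities. The vector $\widehat V_t$ is the mixed or dedicated estimate of $V^{r_{\lambda_t}}_{\pi_t}$ on the $n$ states.

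**Proposition 4.10** (Fast-critic limit). *Suppose $e^\top A(\pi)e\ge a_0|e|^2$ for some $a_0>0$ and all $\pi,e$. Suppose the noises are martingale differences, bounded while the iterates remain in a compact set. Let $\sum\alpha_t=\infty$, $\sum\eta_t^2<\infty$ and $\alpha_t/\eta_t\to0$.*

*Fix $k$ and a solution of (1)–(2) on $[0,T]$. Start the algorithm at index $t_0$ from the state of this solution at time $0$. As $t_0\to\infty$, the iterates, indexed by elapsed time $\sum\alpha_t$, converge to that solution uniformly on $[0,T]$ in probability.*

*Proof.* See Appendix F. □

## 5. A Two-State Example

Take $\gamma=0$, $\rho=(\frac12,\frac12)$ and $d=\frac34$. State 1 has two actions, with $(r,c)=(0,0)$ and $(1,1)$. State 2 has one action, with $(r,c)=(1,1)$. Let $p$ be the probability of the costly action in state 1. Assumption 4.1 holds with $p^*=\frac12$ and $\lambda^*=1$, and

$$\dot p=-p(1-p)u,\qquad \dot u=\tfrac\beta2\big(p-\tfrac12\big).$$

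Both dedicated targets equal $(p,1)$. They move back and forth on a segment, and the weights retrace their steps.

The mixed target is $-u(p,1)$. After a linear change of coordinates it is $\big(u,\,u(p-\frac12)\big)$. For small oscillations this is approximately a rescaled copy of the figure eight $(\sin\phi,\sin2\phi)$. Its two lobes have opposite signed areas, but their third moments add. Each lap changes the critic by order $1/k$ in the same direction.

## 6. Conclusion

Perfect tracking and large width do not make the two architectures equivalent. Dedicated targets depend only on the policy, and their effects on a wide critic cancel by time reversal. The mixed target contains the multiplier error, which changes sign under time reversal and leaves a third moment that accumulates. This is a reason to use dedicated critics that does not depend on the ratio of stepsizes.

## References

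- Baelde (2026). Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs. arXiv:2610.23788.
- Chizat, Oyallon, Bach (2019). On lazy training in differentiable programming. NeurIPS.
- Dadashi et al. (2019). The value function polytope in reinforcement learning. ICML.
- Ding, Wei, Zhang, Ribeiro (2023). Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. NeurIPS.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Katzenberger (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab.
- Kerr Winter, Janssen (2026). Cyclic perturbations encode memories in trained neural networks without loss of performance. arXiv:2611.27647.
- Klein, Huang (1983). Review of pseudoinverse control for use with kinematically redundant manipulators. IEEE Trans. SMC.
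- Lee et al. (2019). Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS.
- Li, Wang, Lee, Arora (2022). Implicit bias of gradient descent on reparametrized models. arXiv:2207.04036.
- Marcotte, Gribonval, Peyré (2023). Abide by the law and follow the flow. arXiv:2307.00144.
- Mertikopoulos, Papadimitriou, Piliouras (2018). Cycles in adversarial regularized learning. SODA.
- Moser (1973). *Stable and Random Motions in Dynamical Systems*. Princeton.
- Moskovitz et al. (2023). ReLOAD. arXiv:2302.01275.
- Murray, Sastry (1993). Nonholonomic motion planning: steering using sinusoids. IEEE Trans. Autom. Control.
- Purcell (1977). Life at low Reynolds number. Am. J. Phys.
- Ratier-Werbin, Lozano, Ruiz-García (2026). Dynamical batching. arXiv:2610.26156.
- Roberts, Yaida, Hanin (2022). *The Principles of Deep Learning Theory*. Cambridge.
- Rukhovich, Podolskiy, Piontkovskaya (2025). Commute your domains. arXiv:2501.15556.
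- Stooke, Achiam, Abbeel (2020). Responsive safety in reinforcement learning by PID Lagrangian methods. ICML.
- Yang, Huang, Wang (2026). Why dedicated critics: eliminating target drift in multi-constraint RL. ICML.

## A. Limitations

The results concern predictions away from the training states. On those states both architectures are exact, and they generate the same policy trajectory. We treat a tabular actor, two-layer tanh critics without biases, and the single-estimator form of the mixed critic. The drift requires persistent oscillation, which regularization or a damped dual update may remove. For $m\ge2$ the amplitude must be small, and the guarantee for dedicated critics covers a long but finite time. The fast-critic limit is taken before the width limit. We report no experiments.

## B. Detailed Proof of Lemma 4.3

Let $\mathrm{gap}(\pi)=J_{r_{\lambda^*}}(\pi^*)-J_{r_{\lambda^*}}(\pi)$. Let $\mathrm{off}(\pi)$ be the total probability of actions outside the support of $\pi^*$, summed over states.

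The performance difference identity (Kakade and Langford, 2002) states that

$$J_g(\pi')-J_g(\pi)=\sum_{s,a}q^{\pi'}(s)\pi'(a|s)\,\mathrm{Adv}^g_\pi(s,a),\qquad q^{\pi'}=\rho^\top(I-\gamma P_{\pi'})^{-1}.$$

Since $q^{\pi'}\ge\rho>0$, Assumption 4.1(i) gives $\mathrm{gap}=\Theta(\mathrm{off})$. The same identity shows that the KL part of $H$ has derivative

$$J_{r_\lambda}(\pi)-J_{r_\lambda}(\pi^*)=-\mathrm{gap}(\pi)-u\cdot(J_c(\pi)-d).$$

Since $u\cdot\kappa=-\lambda^*\cdot\kappa$, we obtain

$$\dot H=-\mathrm{gap}(\pi)-\lambda^*\cdot\kappa/\beta\le0 .$$

Thus $\int_0^\infty(\mathrm{off}+|\kappa|)\,dt<\infty$. The multipliers are bounded, and the probabilities of supported actions are bounded below. The function $\mathrm{off}(\pi(t))$ is integrable and Lipschitz, so it tends to zero.

**(a)** Let $p(t)\in\mathcal F$ be $\pi(t)$ conditioned on the supported actions. Then $|\pi-p|=O(\mathrm{off})$ and $H(p,u)\to\varepsilon^2$. The unprojected vector field is smooth and tangent to $\mathcal F\times\mathbb R^m$. For every smooth $Z$, it follows that

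$$\tfrac{d}{dt}Z(p,u)=LZ(p,u)+O(\mathrm{off}+|\kappa|).$$

Integrate and divide by $t$. Every weak limit of the empirical measures of $(p,u)$ is therefore stationary. These measures live on a common compact set. In the same way, $y=Y(p,u)+O(\mathrm{off})$ and $\dot y=LY(p,u)+O(\mathrm{off}+|\kappa|)$. This proves (a).

**(b)** If $\lambda_i=0$, then $H\ge(\lambda_i^*)^2/(2\beta)$, which proves the first claim.

Suppose the projection never acts and $\varepsilon=0$. The trajectory converges to the saddle point, so $\mathrm{off}$ decays exponentially by Assumption 4.1(i). Then $H(t)=\int_t^\infty\mathrm{gap}$ decays exponentially. By Pinsker's inequality, so does the distance to the saddle point. The trajectory thus lies on the strong stable manifold.

The linearization has the negative eigenvalues $\mathrm{Adv}^{r_{\lambda^*}}_{\pi^*}(s,a)$ for unsupported actions. Its other $2m$ eigenvalues are imaginary, by the computation in Appendix C. The strong stable manifold therefore has codimension $2m$ and is null. □

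## C. Detailed Proof of Lemma 4.4

**(a)** Exactly one state randomizes, between two actions. In terms of its logit and $u$, the function $H$ is strictly convex and proper. Hence $\{H=\varepsilon^2\}$ is a closed curve, and (3) preserves it.

Since $\Gamma>0$, the two actions have different cost advantages under $\pi^*$. By the performance difference identity, $v=0$ only at $p=\pi^*$. At that policy, $\dot p\ne0$ whenever $u\ne0$. The curve thus contains no equilibrium and is a single periodic orbit.

Its time average is the only stationary measure. The reflection of a stationary measure under $u\mapsto-u$ is stationary, so this measure is symmetric. Finally, $uv$ vanishes at only four points of the curve.

**(b)** The derivative of $J_c$ at $\pi^*$ sends the tangent vectors $\pi^*\mathrm{Adv}^{c_i}_{\pi^*}$ of $\mathcal F$ to the columns of $\Gamma$. Hence $(u,v)$ are local coordinates, and $H=\Theta(|u|^2+|v|^2)$ near the origin. In these coordinates, (3) reads

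$$\dot u=v,\qquad \dot v=-\beta\Gamma u+O(|u||v|).$$

Rotate $u$ and $v$ by the same orthogonal matrix so that $\beta\Gamma=\mathrm{diag}(\nu_j^2)$. The linear part of $L$ is then

$$L_0=\sum_j\big(v_j\partial_{u_j}-\nu_j^2u_j\partial_{v_j}\big).$$

Monomials in $v_j\pm\mathrm i\nu_ju_j$ diagonalize $L_0$. By rational independence, its kernel consists of the polynomials in $I_j=v_j^2+\nu_j^2u_j^2$. Every homogeneous polynomial $Z$ can therefore be written as

$$Z=\langle Z\rangle+L_0Z',$$

where $Z'$ is homogeneous of the same degree and $\langle Z\rangle$ is the average of $Z$ over the tori on which all $I_j$ are constant. If that degree is $l$, stationarity gives

$$\int Z\,d\mu=\int\langle Z\rangle\,d\mu+\int(L_0-L)Z'\,d\mu=\int\langle Z\rangle\,d\mu+O(\varepsilon^{l+1}).$$

Cubic polynomials have torus average zero, which proves the second claim. The identity $\langle(u\cdot v)^2\rangle=\sum_jI_j^2/(8\nu_j^2)$ proves the third.

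For the first claim, let $Z$ be smooth and odd, with lowest Taylor term $Z_l$. This term is odd, so $\langle Z_l\rangle=0$ and $Z_l=L_0Z'$. Since $L_0$ exchanges parities, we may replace $Z'$ by its even part. Then $Z-LZ'$ is odd, has the same mean as $Z$, and vanishes to higher order. Repeat until the order is at least $M$. □

## D. Detailed Proofs of Lemma 4.5 and Theorem 4.9(a)

**Uniform bounds.** Put $\delta=k^{-1/2}$ and $\sigma_j=\tanh(w\cdot x_j)$. Primes on $\sigma_j$ denote derivatives of $\tanh$ at $w\cdot x_j$. Define

$$\zeta_j(b,w)=(\sigma_j,\ b\,\sigma_j'x_j),\qquad X_y(\omega)_i=\sum_j(K(\omega)^{-1}y)_j\,\zeta_j(\omega_i),\qquad \Phi_x(\omega)=\frac1k\sum_ib_i\tanh(w_i\cdot x).$$

Then $f(x;\omega)=\Phi_x(\omega)/\delta$ and $K_{jl}=\frac1k\sum_i(\zeta_j\cdot\zeta_l)(\omega_i)$. Equation (2) becomes $\dot\omega=\delta X_{\dot y}(\omega)$, and $\mathcal Ky(x)=D\Phi_x(\omega^0)X_y(\omega^0)$.

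By Assumption 4.2, distinct monomials in the functions $e^{2w\cdot x_j}$ are distinct exponentials, and hence linearly independent. Each $\sigma_j$ is a Möbius transform of $e^{2w\cdot x_j}$. So **the functions $\sigma_1,\dots,\sigma_n$ are algebraically independent on every open set.** In particular,

$$K(\omega^0)\to K_\infty\succeq(\mathbb E\,\sigma_j\sigma_l)_{j,l}\succ0\quad\text{almost surely}.$$

Give the weights the norm $|\omega|_\infty=\max_i|\omega_i|$. The functions $\zeta_j$ and $b\tanh(w\cdot x)$, for $x\in\mathcal B$, have bounded derivatives of each order on $\{|b|\le2\}$. Averages over neurons inherit these bounds in the norm $|\cdot|_\infty$. There is thus $r_0>0$ such that, for all large $k$, the matrix $K^{-1}$ is uniformly bounded on $|\omega-\omega^0|_\infty\le r_0$. On this ball, the derivatives of $\Phi_x$ and of $X_y$, for $|y|\le1$, are bounded independently of $k$.

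**Proof of Lemma 4.5.** Let $\iota$ exchange the two neurons of each pair and negate all outer weights. It is a linear isometric involution that fixes $\omega^0$. Direct substitution gives

$$\Phi_x\circ\iota=-\Phi_x,\qquad K\circ\iota=K,\qquad X_y\circ\iota=-\iota X_y .$$

Put $\omega_\pm=(\omega\pm\iota\omega)/2$. Then

$$\dot\omega_\pm=\tfrac\delta2\big[X_{\dot y}(\omega_++\omega_-)\mp X_{\dot y}(\omega_+-\omega_-)\big].$$

Define $z$ by $\omega_-=\delta\,(X_y(\omega_+)+z)$. Initially $\omega_+=\omega^0$ and $z=0$. Define also the linear map on 3-tensors

$$\Psi_3(y_1\otimes y_2\otimes y_3)=\tfrac12D^2X_{y_3}[X_{y_1},X_{y_2}]-DX_{y_1}DX_{y_3}X_{y_2}. \tag{6}$$

Let $C_3$ bound its norm at $\omega^0$, uniformly in $k$. Stop when $|\omega_+-\omega^0|_\infty=r_0/2$ or $|z|_\infty=C_3R+1$. Because $\delta^2\le\vartheta\le c_R$, taking $c_R$ small keeps $\omega$ in the ball of radius $r_0$ until then.

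Taylor expansion, with all fields evaluated at $\omega_+$, gives

$$\begin{aligned}
\dot\omega_+&=\delta^2\,DX_{\dot y}(X_y+z)+O(\delta^4),\\
\dot z&=\delta^2\Big\{\tfrac12D^2X_{\dot y}[X_y+z,X_y+z]-DX_y\,DX_{\dot y}(X_y+z)\Big\}+O(\delta^4).
\end{aligned}$$

Group terms by their number of factors of $y$. The pair $\Xi=(\omega_+,z)$ then satisfies

$$\dot\Xi=\delta^2\big[\Psi_1(\Xi)\dot S_1+\Psi_2(\Xi)\dot S_2+(0,\Psi_3(\omega_+)\dot S_3)\big]+O(\delta^4).$$

The maps $\Psi_j$ and their first derivatives are bounded in terms of $R$. In particular, $|\dot\Xi|_\infty=O(\delta^2)$.

For $j=1,2$, integration by parts gives

$$\Big|\delta^2\int_{-1}^t\Psi_j(\Xi)\dot S_j\Big|_\infty=O\big(\delta^2(1+\tau)\sup|S_j|\big)=O\big(\vartheta/(1+\tau)\big),$$

where we used $S_1=y$. The integrated $O(\delta^4)$ remainder obeys the same bound. Hence $|\omega_+-\omega^0|_\infty=O(\vartheta/(1+\tau))$.

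Replacing $\Psi_3(\omega_+)$ by $\Psi_3(\omega^0)$ over a time of at most $(1+\tau)k$ now costs $O(\vartheta)$. Therefore

$$z(t)=k^{-1}\Psi_3(\omega^0)S_3(t)+O(\vartheta).$$

For small $c_R$, neither stopping condition is met. The bound on the motion of each neuron follows.

Finally, $\Phi_x(\omega_++\omega_-)$ is odd in $\omega_-$, so

$$f(x;\omega)=D\Phi_x(\omega_+)\big(X_y(\omega_+)+z\big)+O(\delta^2).$$

This proves (4) with $\mathcal T_kS(x)=D\Phi_x(\omega^0)\,\Psi_3(\omega^0)S$. □

**Proof of Theorem 4.9(a).** Let $s_0$ be the randomizing state. For $p\in\mathcal F$, the vector $(I-\gamma P_{\pi^*})(V^g_p-V^g_{\pi^*})$ vanishes outside $s_0$. Thus $V^g_p$ moves on a line with direction $e=(I-\gamma P_{\pi^*})^{-1}\mathbf 1_{s_0}$. This is the line theorem of Dadashi et al. (2019).

By Appendix B, $\frac d{dt}(V^g_\pi-V^g_p)=O(\mathrm{off})$ is integrable. We can therefore write

$$y(t)=\varphi(t)e+\hat y(t),\qquad \varphi(-1)=0,\quad \hat y(-1)=0,$$

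where $\varphi$ is bounded and $\hat y$ has finite total variation on $[-1,\infty)$.

Let $\Theta$ be the flow of $X_e$, and set $\omega=\Theta_{\delta\varphi}(\hat\omega)$. Then

$$\dot{\hat\omega}=\delta\,\big(D\Theta_{\delta\varphi}(\hat\omega)\big)^{-1}X_{\dot{\hat y}}(\omega).$$

Finite variation gives $|\hat\omega-\omega^0|_\infty=O(\delta)$, so for large $k$ the solution stays in the ball for all time. Substituting back gives $\dot{\hat\omega}=\delta X_{\dot{\hat y}}(\omega^0)+O(\delta^2|\dot{\hat y}|)$. Hence, uniformly in time,

$$\omega=\omega^0+\delta X_y(\omega^0)+O(\delta^2).$$

Since $\Phi_x(\omega^0)=0$, we conclude that $f(\cdot;\omega)=\mathcal Ky+O(\delta)$. □

## E. Detailed Proof of Lemma 4.6

**The limit.** Expand (6) at $\omega^0$. Its $i$-th component is $\xi_k(\omega_i^0)$, where $\xi_k$ is a linear combination of finitely many fixed fields on $\mathbb R^{1+D}$. The coefficients are polynomials in the entries of $K(\omega^0)^{-1}$ and in finitely many neuron averages. By the strong law of large numbers they converge.

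With $s=(K_\infty^{-1})^{\otimes3}S$, the limiting field is

$$\xi=\sum_{i,j,l}s_{ijl}\Big(\tfrac12D^2\zeta_l[\zeta_i,\zeta_j]-D\zeta_i\,D\zeta_l\,\zeta_j\Big)+\xi^{\rm low}.$$

The term $\xi^{\rm low}$ collects the contributions in which a derivative falls on $K^{-1}$. It is a constant-coefficient combination of the fields $\zeta_j$ and $D\zeta_j\,\zeta_l$.

Write $\xi=(\xi^b,\xi^w)$. Averaging over $b=\pm1$, put $h_0(w)=\mathbb E_b\,\xi^b$ and $h_1(w)=\mathbb E_b[b\,\xi^w]$. The strong law and equicontinuity in $x$ give uniform convergence on $\mathcal B$ to

$$\mathcal TS(x)=\mathbb E_w\big[h_0\tanh(w\cdot x)+h_1\cdot\nabla_w\tanh(w\cdot x)\big].$$

This function is real-analytic on $\mathbb R^D$ because $w$ is bounded. Since $\mathcal S$ is finite-dimensional, it remains to prove injectivity. Suppose $S\in\mathcal S$ and $\mathcal TS=0$ on $\mathcal B$, and hence everywhere. Note that $s\in\mathcal S$ as well.

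**Reduction to a polynomial identity.** All odd Taylor coefficients of $\tanh$ are nonzero. The powers $(w\cdot x)^l$, as $x$ varies, span the homogeneous polynomials of degree $l$ in $w$. Expanding at $x=0$ therefore gives

$$\mathbb E_w[h_0\psi+h_1\cdot\nabla\psi]=0 \tag{7}$$

for every odd polynomial $\psi(w)$.

Each $\zeta_j$ changes sign under $(b,w)\mapsto(-b,-w)$, and so does $\xi$. Thus $h_0$ is odd in $w$ and $h_1$ is even, and (7) holds for even polynomials too. Polynomials are dense in $C^1([-1,1]^D)$. Testing with compactly supported $\psi$ yields

$$h:=h_0-\operatorname{div}h_1=0\quad\text{on }(-1,1)^D .$$

Since $\sigma_j'=1-\sigma_j^2$, the function $h$ is a polynomial in $\sigma_1,\dots,\sigma_n$. By algebraic independence, all its coefficients vanish.

**The terms of degree nine.** The $b$-component of $\zeta_j$ has degree one in $\sigma$, and its $w$-component has degree two. A derivative in $w$ raises the degree by at most one, and a derivative in $b$ does not raise it. So $\xi^{\rm low}$ has degree at most five. The remaining terms of $\xi$ reach degree eight only when all three factors contribute their $w$-components.

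Let $G_{ij}=x_i\cdot x_j$. Then $h_0$ has degree at most seven, and up to terms of degree at most seven,

$$h_1=\sum_{i,j,l}s_{ijl}G_{il}G_{jl}\Big(\tfrac12\sigma_i'\sigma_j'\sigma_l'''\,x_l-\sigma_i''\sigma_j'\sigma_l''\,x_i\Big).$$

The leading terms of $\sigma',\sigma'',\sigma'''$ are $-\sigma^2$, $2\sigma^3$ and $-6\sigma^4$. The part of $h_1$ of degree eight is therefore

$$\sum_{i,j,l}s_{ijl}G_{il}G_{jl}\big(4\sigma_i^3\sigma_j^2\sigma_l^3\,x_i-3\sigma_i^2\sigma_j^2\sigma_l^4\,x_l\big).$$

To leading degree, $-x_i\cdot\nabla_w$ acts as $\sum_jG_{ij}\sigma_j^2\partial_{\sigma_j}$. Hence the part of $h$ of degree nine is

$$\sum_{i,j,l}s_{ijl}G_{il}G_{jl}\Big(12G_{ii}\sigma_i^4\sigma_j^2\sigma_l^3+8G_{ij}\sigma_i^3\sigma_j^3\sigma_l^3+6G_{il}\sigma_i^3\sigma_j^2\sigma_l^4-6G_{jl}\sigma_i^2\sigma_j^3\sigma_l^4-12G_{ll}\sigma_i^2\sigma_j^2\sigma_l^5\Big).$$

The third and fourth terms cancel because $s_{ijl}=s_{jil}$. The second vanishes because its weight is fully symmetric and the cyclic sum of $s$ is zero. We are left with

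$$12\sum_{i,j,l}s_{ijl}G_{il}G_{jl}\big(G_{ii}\sigma_i^4\sigma_j^2\sigma_l^3-G_{ll}\sigma_i^2\sigma_j^2\sigma_l^5\big)=0 .$$

All $G_{ij}$ are nonzero by Assumption 4.2. We read off coefficients.

- For distinct $i,j,l$, the coefficient of $\sigma_i^2\sigma_j^2\sigma_l^5$ is $-24\,s_{ijl}G_{il}G_{jl}G_{ll}$. So $s_{ijl}=0$.
- For $i\ne j$, the coefficient of $\sigma_i^7\sigma_j^2$ is $-12\,s_{iji}G_{ii}^2G_{ij}$. So $s_{iji}=s_{jii}=0$.
- The cyclic identity then gives $s_{iij}=0$ and $s_{iii}=0$.

Thus $s=0$, and so $S=0$. □

## F. Detailed Proof of Proposition 4.10

Constants here may depend on $k$ and $T$. For each critic, put $e_t=F(\omega_t)-y_t$, so that $e_{t_0}=0$. Stop when the elapsed time reaches $T$, when the iterates leave a small compact neighborhood of the limiting trajectory, or when some $|e_t|$ exceeds a small constant.

Before stopping, $K^{-1}$ is bounded and $\Delta y_t:=y_{t+1}-y_t=O(\alpha_t)$. Put $\epsilon_t=\alpha_t^2/\eta_t+\eta_t^2$. The sum of $\epsilon_t$ over the horizon tends to zero as $t_0\to\infty$.

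**The residual.** Let $W_t=e_t^\top K(\omega_t)^{-1}e_t$. Taylor expansion gives

$$W_{t+1}=W_t-2\eta_te_t^\top A(\pi_t)e_t+\eta_tM_{t+1}+O\big(\eta_t|e_t|^3+\alpha_t|e_t|+\eta_t^2\big),$$

where $M_{t+1}$ is a bounded martingale difference. The smallness of $e_t$ and Young's inequality yield

$$W_{t+1}\le W_t-a_0\eta_t|e_t|^2+\eta_tM_{t+1}+O(\epsilon_t).$$

By Doob's inequality, the partial sums of $\eta_tM_{t+1}$ tend to zero uniformly in probability. Hence $\sup_t|e_t|$ and $\sum_t\eta_t|e_t|^2$ tend to zero in probability.

**The actor and dual.** These updates are now an Euler scheme for (1) with a cumulative perturbation that vanishes uniformly in probability. Reflection at zero is a Lipschitz map on paths in the supremum norm. Gronwall's inequality therefore gives uniform convergence of $(\theta_t,\lambda_t)$, and so of $y_t$.

**The weights.** Put $\Lambda=DF^\top K^{-1}$ and $\hat\omega_t=\omega_t-\Lambda(\omega_t)e_t$. Since $(I-\Lambda\,DF)\,DF^\top=0$, the mean TD step cancels in the increment of $\hat\omega_t$. Expanding the other terms gives

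$$\hat\omega_{t+1}=\hat\omega_t+\Lambda(\hat\omega_t)\Delta y_t+\eta_tM'_{t+1}+O\big(\eta_t|e_t|^2+\epsilon_t\big),$$

with $M'_{t+1}$ another bounded martingale difference.

Let $\bar\omega_t,\bar y_t$ be the limiting solution at the corresponding times. Uniformly over the horizon,

$$\hat\omega_t-\bar\omega_t=\sum_{j<t}\big(\Lambda(\hat\omega_j)-\Lambda(\bar\omega_j)\big)\Delta y_j+\sum_{j<t}\Lambda(\bar\omega_j)\,\Delta(y_j-\bar y_j)+o_P(1).$$

The second sum is $o_P(1)$ by summation by parts, since $\Lambda(\bar\omega_j)$ has bounded variation. Also $\sum_j|\Delta y_j|=O(T)$. Gronwall's inequality gives $\sup_t|\hat\omega_t-\bar\omega_t|\to0$ in probability, and the same holds for $\omega_t$ because $e_t\to0$ uniformly. These estimates also show that the probability of stopping before time $T$ tends to zero. □
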